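\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}_d}
\newcommand{\pto}{\stackrel{\PP}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\title{\bf A Short Proof of the Limit Law for the\\ Dual Variables of Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs, Cherian and Cand\`es showed that the empirical distribution of the dual variables of penalized quantile regression converges when the dimension grows in proportion to the sample size. We give a short proof of their theorem. The penalty enters Gordon's auxiliary problem only through a convex function of the norm of the dual vector. For any such function, one elementary inequality places every near-maximizer close to a vector with i.i.d.\ clipped entries. This removes the five-variable saddle point problem of the original proof, together with the analysis of its uniqueness. The argument uses fewer assumptions and extends the range of aspect ratios from $(0,2/\pi)$ to $(0,1)$.
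\end{abstract}

\section{Introduction}

Quantile regression \citep{Koenker1978} is meant to produce a bound that a future response respects with a prescribed probability. When the number of covariates is comparable to the sample size, overfitting moves this probability away from its target. \citet{Bai2021} computed the size of the effect in a Gaussian linear model.

\citet{GCC} proposed three corrections, each tuned with the dual variables of the regression. The signs of these variables record leave-one-out coverage, and their empirical quantile supplies a threshold for a conformal procedure. The justification in high dimensions is their main result, Theorem 4.1, which states that the empirical distribution of the dual variables has a deterministic limit. Its proof, the only one we know of, reduces the regression to a min-max problem in five scalar variables and then studies the solutions of that problem in detail.

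In this article we prove the theorem without that reduction. We leave the dual vector $\eta$ in its box $[\tau-1,\tau]^n$ and optimize out only the regression coefficients. What remains is a linear function of $\eta$ minus a convex function of its norm. For a near-maximizer of such an objective, the Cauchy--Schwarz inequality determines the direction, and the coordinates lying on the boundary of the box determine the length. The only outside tools are Gordon's inequality, convex duality and the law of large numbers.

Section \ref{sec:theory} states the result and compares the two proofs, and Section \ref{sec:conc} concludes. The complete proof is in Appendix \ref{app:main}. Appendix \ref{app:extra} proves a supplementary property of the limit that the theorem does not need.

Our argument belongs to the literature on exact asymptotics for M-estimators \citep{EK2013,Donoho2016,Thram2018}. Locating an optimizer by applying the inequality of \citet{Gordon1985} to a restricted and an unrestricted problem is the method of \citet{Stojnic2013} and \citet{Thram2015}. \citet{Miolane2021} and \citet{Celentano2023} developed it for the distribution of the Lasso. The function through which we summarize the penalty is a localized Gaussian width of the kind used by \citet{Chatterjee2014} and \citet{vdG2017}. Optimizing over a ball and dualizing its radius is also a known device; see \citet{Ghane2026} for a recent instance. \citet{Bellec2023} prove existence and uniqueness for the scalar equations of M-estimation with Lipschitz losses through a program in Hilbert space, and \citet{Pintelas2026} analyzes quantile regression with Gaussian noise and neither penalty nor intercept. We use neither result.

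\textbf{Notation:} Fix $\tau\in(0,1)$ and put $K=[\tau-1,\tau]$, so that the pinball loss is $\ell_\tau(r)=\max_{a\in K}ar$. For $\kappa>0$, let $\clip_\kappa(x)$ be the point of $K$ nearest to $x/\kappa$, and let $\clip_0(x)=\tau-\one\{x<0\}$. For $x,y\in\R^n$ we use the normalized quantities $\ip{x}{y}=x^\top y/n$ and $\|x\|=\ip{x}{x}^{1/2}$. Thus $\|\eta\|\le1$ on $K^n$. The usual Euclidean norm is $\|\cdot\|_2$. The Moreau envelope is $e_f(x;\rho)=\inf_v\{\|x-v\|_2^2/(2\rho)+f(v)\}$, with $e_f(x;0)=f(x)$. We write w.h.p.\ for ``with probability tending to one''.

\section{High-dimensional consistency}\label{sec:theory}

Let $X\in\R^{n\times d}$ have rows $X_1,\dots,X_n$ and let $Y\in\R^n$ hold the responses. The regression under study is
\begin{equation}\label{eq:qr}
\min_{(\beta_0,\beta)\in\R^{d+1}}\ \sum_{i=1}^n\ell_\tau(Y_i-\beta_0-X_i^\top\beta)+\Reg(\beta).
\end{equation}
A \emph{dual solution} is a maximizer of $\eta^\top Y-\Reg^*(X^\top\eta)$ over the vectors $\eta\in K^n$ with $\sum_i\eta_i=0$, where $\Reg^*$ is the convex conjugate. Limits are taken as $d,n\to\infty$ with $d/n\to\gamma$.

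\begin{assumption}\label{as:data}
We have $Y_i=X_i^\top\tilde\beta+\epsilon_i$, where the variables $X_i\sim\mathcal N(0,I_d)$, $\epsilon_i\sim P_\epsilon$ and $\sqrt d\tilde\beta_j\sim P_\beta$ are all independent. Both $P_\epsilon$ and $P_\beta$ have finite second moments, and $P_\epsilon$ has mean zero and a positive density on $\R$.
\end{assumption}

\begin{assumption}\label{as:reg}
The regularizers have the following properties.
\begin{enumerate}
\item $\Reg:\R^d\to[0,\infty)$ is convex.
\item For each $C>0$ there is a $C'$, independent of $d$, such that all subgradients of $\Reg$ on $\{\|\beta\|_2\le C\}$ have Euclidean norm at most $C'd$.
\item Let $h\sim\mathcal N(0,I_d)$ be independent of $\tilde\beta$. For each $c\in\R$ and $\rho\ge0$ there is a finite constant $\mathcal E(c,\rho)$ such that
$\frac1d\,e_{\Reg(\cdot/\sqrt n)}(ch+\sqrt n\tilde\beta;\rho)\pto\mathcal E(c,\rho)$.
\end{enumerate}
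\end{assumption}

These conditions follow from Assumption 3 and the first three of the six parts of Assumption 4 in \citet{GCC}. The next statement therefore contains their Theorem 4.1.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$ and let Assumptions \ref{as:data} and \ref{as:reg} hold. There are constants $b_*\in\R$ and $\alpha_*,\kappa_*\ge0$ with the following property. Let $P_\eta$ be the law of
\[
Z=\clip_{\kappa_*}(\epsilon_1-b_*+\alpha_*g_1),\qquad g_1\sim\mathcal N(0,1)\text{ independent of }\epsilon_1 .
\]
Then, for every bounded Lipschitz function $\psi$ and every $\delta>0$,
\[
\PP\left(\text{every dual solution $\hat\eta$ of \eqref{eq:qr} satisfies }
\Big|\frac1n\sum_{i=1}^n\psi(\hat\eta_i)-\E\psi(Z)\Big|\le\delta\right)\to1.
\]
The law $P_\eta$ is supported on $[\tau-1,\tau]$, has an atom at each endpoint, and is absolutely continuous on the interior.
\end{theorem}

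The range of $\gamma$ cannot be enlarged under these assumptions. If $\Reg=0$ and $d\ge n$, the dual constraint $X^\top\eta=0$ forces $\hat\eta=0$ almost surely.

When $\kappa_*=0$ the interior carries no mass. The original proof also allows a two-point limit, and excludes it for $\Reg=0$. However, \citet{GCC} assume that $\mathcal E$ has a separable form, and this form turns out to exclude it for every regularizer.

\begin{proposition}\label{prop:pos}
In the setting of Theorem \ref{thm:main}, suppose that $\mathcal E(c,\rho)=\E[e_\nu(ch_1+B;\rho)]$ for a measurable $\nu:\R\to\R$ and a random variable $B$ independent of $h_1$. Then $\kappa_*>0$, so $P_\eta$ has a positive density on $(\tau-1,\tau)$.
\end{proposition}

To see where the proof of Theorem \ref{thm:main} saves work, recall the original argument. It first bounds all of the primal and dual variables and derives the five-variable program. It then proves strict convexity and strong concavity by computing second derivatives, rules out a boundary solution, and derives a first-order condition. Next it shows that the intercept, the estimation error and $\|\hat\eta\|$ converge. Only after these steps does it identify the direction of $\hat\eta$, from near-equality in the Cauchy--Schwarz inequality.

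We keep this last idea and do without the steps that lead up to it. Inequality \eqref{eq:gap} below controls the direction and the length of $\eta$ together. It holds for \emph{every} value $b$ of the intercept and \emph{every} bound $\alpha$ on the estimation error, so it needs no optimality condition. We can then take $(b_*,\alpha_*)$ to be any minimizer of a continuous, coercive function of two variables, and uniqueness never has to be addressed. The threshold $2/\pi$, which came from the preliminary bound on the primal solution, disappears as well.

Theorem \ref{thm:main} and Proposition \ref{prop:pos} also hold when $\beta_0$ is a fixed constant, as in Theorem 4.2 of \citet{GCC}. The dual then loses the constraint $\sum_i\eta_i=0$, and the proofs apply word for word with $b$ held at that constant.

\section{Conclusions}\label{sec:conc}

The limit law of the dual variables follows from two uses of Gordon's inequality and one stability estimate on the box. The regularizer affects the constants $b_*,\alpha_*,\kappa_*$ but has no bearing on the form of the law. The argument bypasses the primal solution, so it does not reprove the separate primal convergence result in the appendix of \citet{GCC}.

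\appendix

\section{Proofs for Section \ref{sec:theory}}\label{app:main}

This appendix proves Theorem \ref{thm:main}, whose hypotheses are in force throughout. Write $b=\beta_0$, $u=\beta-\tilde\beta$ and $F_n(u)=\Reg(\tilde\beta+u)/n$, and set
\[
L(b,u;\eta)=\ip{\eta}{\epsilon-b\one-Xu}+F_n(u),\qquad D(\eta)=\inf_{b,u}L(b,u;\eta).
\]
The dual solutions are exactly the maximizers of the upper semicontinuous function $D$ on $K^n$. Let $g\sim\mathcal N(0,I_n)$ and $h\sim\mathcal N(0,I_d)$ be independent of each other and of $(X,\epsilon,\tilde\beta)$. For $\alpha\ge0$ and $b,s\in\R$, define
\begin{align*}
W_n(\alpha,s)&=\max_{\|u\|_2\le\alpha}\big\{s\,h^\top u/\sqrt n-F_n(u)\big\},\\
A_n(b,\alpha;\eta)&=\ip{\eta}{\epsilon-b\one+\alpha g}-W_n(\alpha,\|\eta\|),\qquad
\phi_n(b,\alpha)=\max_{\eta\in K^n}A_n(b,\alpha;\eta).
\end{align*}
Section \ref{app:prelim} shows that $W_n$ converges, and Section \ref{app:reduce} compares $D$ with $A_n$. Section \ref{app:analysis} locates the near-maximizers of $A_n$, and Section \ref{app:final} combines these facts.

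\subsection{Preliminaries}\label{app:prelim}

We will twice use the following consequence of a finite net argument. If random functions on a compact subset of $\R$ or $\R^2$ converge pointwise in probability, and are w.h.p.\ Lipschitz with a fixed constant, then they converge uniformly in probability.

\begin{lemma}\label{lem:width}
For each $\alpha\ge0$ and $s\in\R$, $W_n(\alpha,s)$ converges in probability to a constant $W(\alpha,s)$. For fixed $\alpha$ the convergence is uniform over $s\in[0,1]$, and $W(\alpha,\cdot)$ is convex, even and $\alpha\sqrt\gamma$-Lipschitz.
\end{lemma}

\begin{proof}
Part 3 of Assumption \ref{as:reg} gives $F_n(0)\pto F_0:=\gamma\mathcal E(0,0)$, so $W(0,s)=-F_0$. Now fix $\alpha>0$ and $s$. For $t>0$, completing the square gives
\begin{equation}\label{eq:J}
\begin{split}
J_n(s,t)&:=\max_{u\in\R^d}\Big\{\frac{s\,h^\top u}{\sqrt n}-F_n(u)-\frac t2\|u\|_2^2\Big\}\\
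&\phantom{:}=\frac{s^2\|h\|_2^2}{2tn}-\frac1n\,e_{\Reg(\cdot/\sqrt n)}\Big(\frac st h+\sqrt n\tilde\beta;\frac1t\Big),
\end{split}
\end{equation}
which converges in probability to a constant $J(s,t)$ by the same assumption. The constraint $\|u\|_2^2\le\alpha^2$ is strictly feasible, so Lagrange duality gives
\[
W_n(\alpha,s)=\inf_{t>0}\{J_n(s,t)+t\alpha^2/2\}.
\]
The function $J_n(s,\cdot)$ is nonincreasing and at least $-F_n(0)$. Choose a positive integer $T$ with $T\alpha^2/2-F_0>J(s,1)+\alpha^2/2$. Then w.h.p.\ no $t>T$ does better than $t=1$. Also, rounding $t\in(0,T]$ up to a multiple of $1/k$ increases the objective by at most $\alpha^2/(2k)$. Both statements hold for $J$ too. Letting $n\to\infty$ on this finite grid, and then $k\to\infty$, we obtain
\begin{equation}\label{eq:W}
W_n(\alpha,s)\pto W(\alpha,s):=\inf_{t>0}\{J(s,t)+t\alpha^2/2\}=\inf_{0<t\le T}\{J(s,t)+t\alpha^2/2\}.
\end{equation}
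Finally, $W_n(\alpha,\cdot)$ is convex with Lipschitz constant $\alpha\|h\|_2/\sqrt n\pto\alpha\sqrt\gamma$, and $W_n(\alpha,-s)$ has the same law as $W_n(\alpha,s)$. This gives the remaining claims.
\end{proof}

\subsection{Reduction to the auxiliary problem}\label{app:reduce}

We use the inequality of \citet{Gordon1985} in the following form.

\begin{proposition}[Corollary G.1 of \citealp{Miolane2021}]\label{prop:gordon}
Let $\mathcal X\subset\R^{p+p'}$ and $\mathcal Y\subset\R^{q+q'}$ be nonempty and compact, and let $f$ be continuous on $\mathcal X\times\mathcal Y$. Write $\bar x$ and $\bar y$ for the first $p$ coordinates of $x$ and the first $q$ coordinates of $y$. If $G\in\R^{q\times p}$, $g\in\R^q$ and $h\in\R^p$ have independent standard normal entries, then for all $c\in\R$,
\begin{multline*}
\PP\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\{\bar y^\top G\bar x+f(x,y)\}\le c\Big)\\
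\le2\,\PP\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\{\|\bar x\|_2\,g^\top\bar y+\|\bar y\|_2\,h^\top\bar x+f(x,y)\}\le c\Big).
\end{multline*}
\end{proposition}

By a change of signs, the same holds with $\max_x\min_y$ and $\ge c$ on both sides.

\begin{lemma}\label{lem:compare}
For all $b,c\in\R$, all $\alpha\ge0$ and all deterministic nonempty compact $S\subseteq K^n$,
\begin{align}
\PP\Big(\max_{K^n}D<c\Big)&\le2\,\PP\Big(\inf_{\R\times[0,\infty)}\phi_n\le c\Big),\label{eq:lower}\\
\PP\Big(\max_SD\ge c\Big)&\le4\,\PP\Big(\max_{\eta\in S}A_n(b,\alpha;\eta)\ge c\Big).\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
We apply Proposition \ref{prop:gordon} conditionally on $(\epsilon,\tilde\beta)$. By the symmetry of $X$ and $h$, it compares $L$ with
\[
\tilde L(b,u;\eta)=\ip{\eta}{\epsilon-b\one+\|u\|_2\,g}-\|\eta\|\,h^\top u/\sqrt n+F_n(u).
\]
The function $L$ is continuous and convex-concave, and $K^n$ is compact and convex. Hence $\max_{K^n}D=\inf_{b,u}\max_{K^n}L$ by the minimax theorem \citep{Sion1958}. Since $\tilde L(b,u;\eta)\ge A_n(b,\|u\|_2;\eta)$, for every $R>0$ we have
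\[
\PP\Big(\min_{|b|,\|u\|_2\le R}\ \max_{K^n}L<c\Big)\le2\,\PP(\inf\phi_n\le c).
\]
As $R\to\infty$ the events on the left increase to $\{\max_{K^n}D<c\}$, which proves \eqref{eq:lower}.

For \eqref{eq:upper}, note that $D(\eta)\le\min_{\|u\|_2\le\alpha}L(b,u;\eta)$, while
\[
\min_{\|u\|_2\le\alpha}\tilde L(b,u;\eta)\le\ip{\eta}{\epsilon-b\one}+\alpha|\ip{\eta}{g}|-W_n(\alpha,\|\eta\|).
\]
The right side is the larger of $A_n(b,\alpha;\eta)$ and the same expression with $-g$ in place of $g$. The max-min form of Proposition \ref{prop:gordon} and a union bound over the two signs finish the proof.
\end{proof}

\subsection{Analysis of the auxiliary problem}\label{app:analysis}

The next lemma is the main step.

\begin{lemma}\label{lem:box}
Let $z_1,z_2,\dots$ be i.i.d.\ with a finite second moment and a positive density on $\R$. Let $w:\R\to\R$ be convex and even, with Lipschitz constant less than $(\E z_1^2)^{1/2}$. Put $Q_n(\eta)=\ip{\eta}{z}-w(\|\eta\|)$. There is a $\kappa\ge0$ such that, with
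\[
\eta_i^*=\clip_\kappa(z_i),\qquad s=\big(\E[(\eta_1^*)^2]\big)^{1/2},\qquad v=\E[\eta_1^*z_1]-w(s),
\]
we have $\kappa s\in\partial w(s)$ and the following hold.
\begin{enumerate}
\item[(a)] $\max_{K^n}Q_n\pto v$.
\item[(b)] For each $\delta>0$ there is a $\xi>0$ such that w.h.p.\ every $\eta\in K^n$ with $Q_n(\eta)\ge v-\xi$ satisfies $\|\eta-\eta^*\|<\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Choice of $\kappa$.} The function $s(\kappa)=(\E[\clip_\kappa(z_1)^2])^{1/2}$ is positive and continuous on $[0,\infty)$, and $\kappa s(\kappa)\to(\E z_1^2)^{1/2}$ as $\kappa\to\infty$. Let $w'_-\le w'_+$ be the one-sided derivatives of $w$. The sets
\[
\{\kappa:\kappa s(\kappa)\le w'_+(s(\kappa))\}\qquad\text{and}\qquad\{\kappa:\kappa s(\kappa)\ge w'_-(s(\kappa))\}
\]
cover $[0,\infty)$. They are closed, because $w'_+$ is upper and $w'_-$ is lower semicontinuous. The first contains $0$, since $w$ is nondecreasing on $[0,\infty)$. The second contains all large $\kappa$, by the Lipschitz bound. By connectedness they share a point $\kappa$, and there $\kappa s\in\partial w(s)$.

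\textbf{Part (a).} The law of large numbers gives $\|\eta^*\|\pto s$ and $Q_n(\eta^*)\pto v$. The subgradient inequality at $s$ therefore gives, uniformly over $\eta\in K^n$,
\[
w(\|\eta\|)-w(\|\eta^*\|)\ge\kappa\|\eta^*\|(\|\eta\|-\|\eta^*\|)-o_\PP(1).
\]
Write $z=\kappa\eta^*+r$ and add $\ip{\eta^*-\eta}{z}$ to both sides to get
\begin{equation}\label{eq:gap}
Q_n(\eta^*)-Q_n(\eta)\ \ge\
\underbrace{\ip{\eta^*-\eta}{r}}_{\Delta_1}
+\underbrace{\kappa\big(\|\eta\|\,\|\eta^*\|-\ip{\eta}{\eta^*}\big)}_{\Delta_2}
-\,o_\PP(1).
\end{equation}
If $r_i>0$ then $\eta_i^*=\tau$, and if $r_i<0$ then $\eta_i^*=\tau-1$. Hence $\Delta_1=\frac1n\sum_i|r_i|\,|\eta_i-\eta_i^*|\ge0$. Also $\Delta_2\ge0$ by the Cauchy--Schwarz inequality. This proves (a).

\textbf{Part (b).} Fix $\xi\in(0,1)$. By \eqref{eq:gap}, w.h.p.\ every $\eta\in K^n$ with $Q_n(\eta)\ge v-\xi$ has $\Delta_1,\Delta_2\le2\xi$. It suffices to deduce a bound on $\|\eta-\eta^*\|$, uniform over such $\eta$, that vanishes as $\xi\to0$.

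If $\kappa=0$, then $r=z$. Since $|\eta_i-\eta_i^*|\le1$, w.h.p.
\[
\|\eta-\eta^*\|^2\le\frac1n\sum_{i=1}^n\one\{|z_i|\le\sqrt\xi\}+\frac{\Delta_1}{\sqrt\xi}\le\PP(|z_1|\le\sqrt\xi)+3\sqrt\xi .
\]
If $\kappa>0$, put $\lambda=\|\eta\|/\|\eta^*\|$, which is w.h.p.\ at most $2/s$. Direct expansion gives
\[
\|\eta-\lambda\eta^*\|^2=2\lambda\Delta_2/\kappa,\qquad
(1-\lambda)\ip{\eta^*}{r}=\Delta_1+\ip{\eta-\lambda\eta^*}{r}.
\]
Here $\|r\|$ has a finite limit, and $\ip{\eta^*}{r}\pto\E\ell_\tau(r_1)$, which is positive because $z_1$ is unbounded. So w.h.p.\ the first identity gives $\|\eta-\lambda\eta^*\|\le C\sqrt\xi$, and the second then gives $|1-\lambda|\le C'\sqrt\xi$, with $C,C'$ independent of $n$, $\xi$ and $\eta$. Thus $\|\eta-\eta^*\|\le(C+C')\sqrt\xi$.
\end{proof}

For any fixed $b\in\R$ and $\alpha\ge0$, the lemma applies to
\begin{equation}\label{eq:apply}
z_i=\epsilon_i-b+\alpha g_i,\qquad w=W(\alpha,\cdot),
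\end{equation}
because $\E z_1^2>\alpha^2\ge\gamma\alpha^2$. By Lemma \ref{lem:width}, $\sup_{K^n}|A_n(b,\alpha;\cdot)-Q_n|\pto0$. Hence (a) and (b) hold with $A_n(b,\alpha;\cdot)$ in place of $Q_n$, after halving $\xi$. In particular, $\phi_n(b,\alpha)$ converges in probability to the corresponding constant $v$, which we call $\phi(b,\alpha)$.

\begin{lemma}\label{lem:value}
The function $\phi$ attains its minimum $V$ on $\R\times[0,\infty)$, and $\inf\phi_n\pto V$.
\end{lemma}

\begin{proof}
We first show that $\phi_n$ is coercive. Since $\gamma<1$, we can choose $M$ large and $\theta>0$ small so that $m=\E[g_1^2\one\{|g_1|\le M\}]$ exceeds $\sqrt{\gamma(m+\theta^2)}$. For a small constant $a>0$, the vectors with entries $\eta_i^\pm=a(g_i\one\{|g_i|\le M\}\pm\theta)$ lie in $K^n$. As $F_n\ge0$,
\[
\phi_n(b,\alpha)\ge\ip{\eta^\pm}{\epsilon}-b\ip{\eta^\pm}{\one}+\alpha\big(\ip{\eta^\pm}{g}-\|\eta^\pm\|\,\|h\|_2/\sqrt n\big).
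\]
Here $\ip{\eta^\pm}{\epsilon}\pto0$ and $\ip{\eta^\pm}{\one}\pto\pm a\theta$, while the coefficient of $\alpha$ tends to $a(m-\sqrt{\gamma(m+\theta^2)})>0$. Taking the sign opposite to that of $b$, we find a constant $c_0>0$ such that w.h.p.
\begin{equation}\label{eq:coercive}
\phi_n(b,\alpha)\ge c_0(|b|+\alpha)-1\qquad\text{for all }b\in\R,\ \alpha\ge0 .
\end{equation}

Next fix $R>0$. The norms $\|\tilde\beta\|_2$, $\|g\|$ and $\|h\|_2/\sqrt n$ converge in probability to constants. By part 2 of Assumption \ref{as:reg}, the objective defining $W_n$ is thus w.h.p.\ Lipschitz on $\{\|u\|_2\le R\}$, with one fixed constant for all $s\in[0,1]$. Projecting a maximizer onto a smaller ball shows that $W_n(\cdot,s)$ has the same Lipschitz constant on $[0,R]$. So $\phi_n$ is w.h.p.\ Lipschitz with a fixed constant on $\{|b|+\alpha\le R\}$, and it converges to $\phi$ uniformly there.

It follows that $\phi$ is continuous and satisfies \eqref{eq:coercive}, so it attains its minimum $V$. Taking $R$ with $c_0R-1>V$ gives $\inf\phi_n\pto V$.
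\end{proof}

\subsection{Final steps}\label{app:final}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(b_*,\alpha_*)$ be any minimizer of $\phi$. Let $\kappa_*$ and $\eta^*$ be given by Lemma \ref{lem:box}, applied to \eqref{eq:apply} at this point. The entries of $\eta^*$ are independent copies of $Z$. Since $\epsilon_1-b_*+\alpha_*g_1$ has a positive density on $\R$, the law of $Z$ has the stated form.

Fix $\psi$ and $\delta$, and let $\Lambda>0$ be a Lipschitz constant for $\psi$. Consider the compact set
\[
S=\Big\{\eta\in K^n:\Big|\frac1n\sum_{i=1}^n\psi(\eta_i)-\E\psi(Z)\Big|\ge\delta\Big\},
\]
which we may assume to be nonempty. By the law of large numbers, $\frac1n\sum_i\psi(\eta_i^*)\pto\E\psi(Z)$. So w.h.p.\ every $\eta\in S$ satisfies $\|\eta-\eta^*\|\ge\delta/(2\Lambda)$. Part (b) of Lemma \ref{lem:box} then provides a $\xi>0$ such that w.h.p.\ $\max_{\eta\in S}A_n(b_*,\alpha_*;\eta)<V-\xi$. By \eqref{eq:upper}, and by \eqref{eq:lower} together with Lemma \ref{lem:value}, w.h.p.
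\[
\max_SD<V-\xi<V-\xi/2\le\max_{K^n}D .
\]
On this event no dual solution lies in $S$.
\end{proof}

\section{Positivity of the interior density}\label{app:extra}

\begin{proof}[Proof of Proposition \ref{prop:pos}]
We first show that
\begin{equation}\label{eq:strict}
W(\alpha,s)>W(\alpha,0)\qquad\text{for all }\alpha,s>0 .
\end{equation}
By \eqref{eq:J} and the form of $\mathcal E$, we have $J(s,t)=\gamma\,\E[j_t(sh_1)]$, where
\[
j_t(x)=\sup_{y\in\R}\{xy-ty^2/2-\nu(B+y)\}.
\]
Since $F_n\ge0$, we have $J(0,t)\le0$. As $t\downarrow0$, $j_t(0)$ increases to $-\inf\nu$. Monotone convergence thus gives $\nu\ge0$, and so $j_t(0)\le0$. Using the convexity of $j_t$ and the choices $y=\pm1$, we get
\[
j_t(x)+j_t(-x)-2j_t(0)\ge\max\{0,\ 2|x|-T-\nu(B+1)-\nu(B-1)\},\qquad0<t\le T.
\]
At $x=sh_1$ the right side has positive mean, because $h_1$ is unbounded and independent of $B$. Hence $J(s,t)-J(0,t)$ is bounded away from zero on $(0,T]$, and \eqref{eq:strict} follows from \eqref{eq:W}.

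Next we show that $\alpha_*>0$. Suppose not, so that $V=\phi(b_*,0)=\E\ell_\tau(\epsilon_1-b_*)+F_0$. For $\alpha\in(0,1]$ put $\zeta_\alpha=\epsilon_1-b_*+\alpha g_1$. Lemma \ref{lem:box} gives a $K$-valued variable $Z_\alpha$, with $L^2$ norm $s_\alpha$, such that
\[
V\le\phi(b_*,\alpha)=\E[Z_\alpha\zeta_\alpha]-W(\alpha,s_\alpha).
\]
As $W\ge-F_0$, this implies $s_\alpha(\E\zeta_\alpha^2)^{1/2}\ge\E\ell_\tau(\epsilon_1-b_*)>0$. So $s_\alpha\ge\underline s$ for some $\underline s>0$ independent of $\alpha$. The function $W(\cdot,\underline s)$ is concave because $F_n$ is convex. Therefore
\[
W(\alpha,s_\alpha)\ge W(\alpha,\underline s)\ge-F_0+c_1\alpha,\qquad c_1:=W(1,\underline s)+F_0,
\]
and $c_1>0$ by \eqref{eq:strict}. On the other hand,
\[
\E[Z_\alpha\zeta_\alpha]\le\E\ell_\tau(\zeta_\alpha)=\E\ell_\tau(\epsilon_1-b_*)+o(\alpha)\qquad\text{as }\alpha\downarrow0,
\]
by dominated convergence and $\E[g_1\ell_\tau'(\epsilon_1-b_*)]=0$. Together these give $V\le V-c_1\alpha+o(\alpha)$, a contradiction.

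Finally, Lemma \ref{lem:box} gives $\kappa_*s\in\partial_sW(\alpha_*,s)$ for some $s>0$. If $\kappa_*=0$, then $s$ minimizes $W(\alpha_*,\cdot)$, contrary to \eqref{eq:strict}. Hence $\kappa_*>0$.
\end{proof}

\end{document}
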